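\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dH}{d_{\mathbb H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Hyperplane Hashing with Bounded Error in Hyperbolic Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of hyperplanes in $\HH^d$ hashes each point to a binary string, and the Hamming distance $N(x,y)$ between two strings counts the hyperplanes separating $x$ from $y$. For random hyperplanes of density $\lambda$, Crofton's formula gives $N(x,y)=\lambda\,\dH(x,y)$ in expectation. This identity underlies the locality sensitive hashing scheme of Deng, Gao, Lu, Luo and Xin. We ask whether one fixed family can satisfy it for all pairs of points in the whole space, up to a bounded additive error. We show that this is impossible in Euclidean space and possible in hyperbolic space, for every $d\ge2$ and $\lambda>0$. For large $\lambda$, our family has error $O(\lambda^{\gamma}\log^{3/2}\lambda)$ with $\gamma=\frac{d-1}{2d+1}$. We also prove that every family has error $\Omega(\lambda^\gamma)$ on every unit ball, so the exponent is optimal. In the plane it is $1/5$, against the known $1/4$ for the sphere. As a consequence, every Gromov hyperbolic graph of bounded degree embeds in the Hamming cube with bounded additive error.
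\end{abstract}

\section{Introduction}

Hyperplane rounding is one of the basic constructions of Locality Sensitive Hashing (LSH)~\cite{IM,Cha}. A point is hashed to the side of a random hyperplane on which it lies. Concatenating many such bits gives a binary code whose Hamming distances estimate the original distances.

Deng, Gao, Lu, Luo and Xin~\cite{DGLLX} brought this construction to the hyperbolic plane. They sample from the kinematic measure on the geodesics that meet a disk of radius $R$, and show that two points of the disk are separated with probability $\dH(x,y)/(\pi\sinh R)$. Their exponent $\rho$ is independent of $R$, but the accuracy of the resulting code is not. With $m$ independent geodesics and $\lambda=m/(\pi\sinh R)$, the Hamming distance has mean $\lambda\,\dH(x,y)$, and for the ends of a diameter its standard deviation has order $\sqrt{\lambda R}$.

In this paper we ask how well the geodesics can do if they are chosen with care. \emph{Is there one family of geodesics that measures every distance in the hyperbolic plane with bounded error, and how small can the error be?} The requirement is strong, since the error must not accumulate along any segment, whatever its length, position or direction. We answer the question in every dimension, up to a logarithmic factor.

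\subsection{Hyperplane Hashing Framework}

We use the hyperboloid model $\HH^d=\{x\in\R^{d+1}:\ip xx=-1,\ x_0>0\}$, where $\ip xy=-x_0y_0+x_1y_1+\dots+x_dy_d$. We write $[x,y]$ for a geodesic segment and $B(x,r)$ for a closed ball, and we fix an origin $o$. Throughout, $d\ge2$, implicit constants depend only on $d$ unless stated otherwise, and
\[\gamma=\frac{d-1}{2d+1}.\]

A vector $v$ with $\ip vv>0$ defines a hyperplane $h=v^\perp$ and a hash function $h(x)=\sgn\ip xv$, where $\sgn0=1$. The hyperplane \emph{separates} $x$ and $y$ if $h(x)\ne h(y)$.

\begin{definition}[Arrangement and error]
An \emph{arrangement} $\A$ is a multiset of hyperplanes of which only finitely many meet any given ball. Let $N_\A(x,y)$ be the number of its members that separate $x$ and $y$. The \emph{error} of $\A$ at density $\lambda$ on a set $X$ is
\[\sup_{x,y\in X}\big|N_\A(x,y)-\lambda\,\dH(x,y)\big|.\]
The same definitions apply to affine hyperplanes and Euclidean distance in $\R^d$.
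\end{definition}

Both sides of a hyperplane are convex, so $N_\A(x,z)=N_\A(x,y)+N_\A(y,z)$ whenever $y\in[x,z]$.

For a measure $\nu$ on hyperplanes, let $\nu(x|y)$ be the measure of those separating $x$ and $y$. In coordinates centered at any point, write unit normals as $v=(\sinh t,\ \omega\cosh t)$ with $\omega\in S^{d-1}$. The \emph{kinematic measure} is $d\mu=c_d\cosh^{d-1}t\,dt\,d\omega$. It does not depend on the center, and for a suitable $c_d$ it satisfies Crofton's formula $\mu(x|y)=\dH(x,y)$~\cite{San,Rob}.

\subsection{Our Results and Techniques}

Our main result is a discrete Crofton formula that holds on the entire space.

\begin{theorem}\label{thm:main}
For every $\lambda>0$ there is an arrangement with finite error at density $\lambda$ on all of $\HH^d$. The error is $O(\lambda^\gamma\log^{3/2}\lambda)$ for $\lambda\ge2$, and $O(1)$ for $\lambda\le2$.
\end{theorem}

We cut the kinematic measure into compactly supported pieces and replace each piece by a few families of hyperplanes that are parallel in a Klein model. Two things can then go wrong. Hyperplanes are unbounded, so members of arbitrarily many distant pieces may converge on one point. We prevent this by a small perturbation that keeps Gram determinants away from zero. Also, the errors of the pieces add up along a long segment. We therefore start from a density slightly below $\lambda$ and supply the deficit with the following theorem.

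\begin{theorem}[Rounding]\label{thm:round}
Let $K\ge1$, and let $D:\HH^d\times\HH^d\to\R$ be a symmetric function such that
\begin{enumerate}
\item[(a)] $|D(x,y)-D(x,y')|\le K$ whenever $\dH(y,y')\le1$;
\item[(b)] $|D(x,z)-D(x,y)-D(y,z)|\le K$ whenever $y\in[x,z]$;
\item[(c)] $D(x,y)\ge-K$ for all $x,y$.
\end{enumerate}
Then there is an arrangement $\A$ with $|N_\A(x,y)-D(x,y)|=O(K)$ for all $x,y$.
\end{theorem}

Our lower bound shows that a single unit ball already forces the exponent $\gamma$. It also shows that Theorem~\ref{thm:main} has no Euclidean counterpart.

\begin{theorem}\label{thm:lb}
For $\lambda\ge1$, every arrangement in $\HH^d$ has error $\Omega(\lambda^\gamma)$ at density $\lambda$ on every unit ball. For $\lambda R\ge1$, every arrangement in $\R^d$ has error $\Omega((\lambda R)^\gamma)$ at density $\lambda$ on every ball of radius $R$. In particular, no arrangement has finite error on $\R^d$ at a positive density.
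\end{theorem}

Together, the two bounds determine how far the hash family of~\cite{DGLLX} can be thinned.

\begin{corollary}\label{cor:size}
Let $R\ge1$ and $0<\eps\le1/3$. Let $m$ be the least size of an arrangement $\A$ such that, for some $\lambda>0$, we have $|N_\A(x,y)/\lambda-\dH(x,y)|\le\eps$ for all $x,y\in B(o,R)$. Then
\[
\Omega\big(\eps^{-\frac{2d+1}{d+2}}e^{(d-1)R}\big)\le m\le O\big(\eps^{-\frac{2d+1}{d+2}}e^{(d-1)R}\log^3(1/\eps)\big).
\]
\end{corollary}

In the plane, about $\eps^{-5/4}e^R$ geodesics are necessary and sufficient. Independent sampling needs order $\eps^{-2}Re^R$ to bring the standard deviation down to $\eps$ for one diametral pair. Theorem~\ref{thm:main} also applies beyond constant curvature.

\begin{corollary}\label{cor:graph}
Let $G$ be a connected Gromov hyperbolic graph of bounded degree, for example a Cayley graph of a hyperbolic group. Its vertices can be labeled by finitely supported binary strings so that Hamming distance and graph distance differ by at most a constant depending on $G$.
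\end{corollary}

\subsection{Related Work on Tessellations and Additive Embeddings}

Random hyperplane tessellations of bounded Euclidean and spherical sets have been studied extensively, mainly in high dimension~\cite{PV,DMS}. In fixed dimension, Bilyk and Lacey~\cite{BL} showed that the best $n$ great subspheres of $S^d$ have error $n^{(d-1)/(2d)}$, up to a factor $\sqrt{\log n}$. Our exponent is smaller although $\HH^d$ is unbounded. The gain comes from families of pairwise disjoint hyperplanes, which the sphere lacks.

Measuring length with families of parallel lines goes back to Steinhaus. Steinerberger~\cite{St} used this construction for Buffon discrepancy, where a set of length $L$ in a planar convex body is tested against full chords. Korsky~\cite{K1} improved the resulting bound to $O(L^{1/5}\log^{2/5}L)$ by shifting the families at random. Section~\ref{sec:local} extends his idea to variable densities and all dimensions, choosing the directions by the method that Bourgain and Lindenstrauss~\cite{BoL} used for zonotopes. For full chords, polylogarithmic error is possible~\cite{K2}. Theorem~\ref{thm:lb} shows that $1/5$ is the true exponent for lines tested against all segments. The same exponent occurs in a lower bound of Brandolini and Travaglini~\cite{BT} for points tested against homothets of certain convex sets.

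Burago and Ivanov~\cite{BI} approximate Gromov hyperbolic spaces of bounded geometry by weighted graphs with bounded additive error. Park and Vigneron~\cite{PaV} embed $\HH^d$ in a discrete metric with additive error $O(\log d)$. The targets in these results are not Hamming cubes. Embeddings in products of trees and in cube complexes~\cite{BuS,Pe} do give binary codes, but with multiplicative distortion. The closest result is due to Brody and Reyes~\cite{BR}, who make that distortion arbitrarily close to $1$ using cube complexes with an action of a cocompact lattice. They also observe that distortion exactly $1$ is impossible with such a symmetry, because the translation lengths of the lattice do not lie in a discrete subgroup of $\R$. Theorem~\ref{thm:main} reaches distortion $1$ by giving up the symmetry.

\section{Hyperplane Hashing for a Bounded Region}\label{sec:local}

This section takes place in $\R^d$. Write $x=(x',x_d)$, and let $(\theta,p)\in\R^{d-1}\times\R$ denote the hyperplane $\{x_d=\theta\cdot x'+p\}$, with either orientation. For $\lambda\ge2$, put $\Delta_0=\lambda^\gamma\sqrt{\log\lambda}$.

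\begin{lemma}\label{lem:local}
Let $\nu$ have a smooth density $\phi(\theta,p)\ge0$ supported in $[-b,b]^d$, whose derivatives of order at most $d$ are bounded by $b$. For $\lambda\ge2$ there is a multiset $\A$ of $O(\lambda)$ hyperplanes from the support of $\nu$ such that, for all $x,y$ in the unit ball,
\begin{enumerate}
\item[(i)] $O(\Delta_0)$ members of $\A$ pass within distance $1/\lambda$ of $x$;
\item[(ii)] $|N_\A(x,y)-\lambda\nu(x|y)|=O(\Delta_0)$.
\end{enumerate}
The constants depend only on $d$ and $b$.
\end{lemma}

\begin{proof}
Let $\delta=\lambda^{-2/(2d+1)}$, so that $\lambda\delta^{(d+2)/2}=\delta^{-(d-1)/2}=\lambda^\gamma$. We first treat the $O(\lambda^{2d})$ pairs of distinct points $x,y$ of the grid $\lambda^{-1}\mathbb Z^d\cap[-2,2]^d$. Put $\ell_x(\theta)=x_d-\theta\cdot x'$. Then
\[
\nu(x|y)=\int G(\theta)\,d\theta,\qquad G(\theta)=\Big|\int_{\ell_y(\theta)}^{\ell_x(\theta)}\phi(\theta,p)\,dp\Big|.
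\]
Tile a neighborhood of $[-b,b]^{d-1}$ by $O(\delta^{1-d})$ cubes of side $\delta$. The function $G$ is $O(1)$-Lipschitz. The set $\{\ell_x=\ell_y\}$ meets $O(\delta^{2-d})$ cubes, and on every other cube $G$ has derivatives of size $O(1)$ up to order $d$.

\emph{Choosing the directions.} In each cube, replace Lebesgue measure by a finitely supported measure, moving mass by at most $1/\lambda$. This changes $\int G$ by $O(1/\lambda)$. The nonnegative measures on the same finite set with the same moments of degree less than $d$ form a polytope, and its vertices have $O(1)$ atoms. Write our measure as a convex combination of vertices and choose a vertex with the corresponding probabilities, independently in each cube. We obtain $k=O(\delta^{1-d})$ points $\theta_i$ with weights $c_i\ge0$ of total mass $O(1)$.

By Taylor's theorem, the cubes missing $\{\ell_x=\ell_y\}$ contribute a total quadrature error of $O(\delta^d)$. The other cubes contribute independent errors of mean zero, each of size $O(\delta\cdot\delta^{d-1})$. Since $d\ge(d+2)/2$, Hoeffding's inequality and a union bound give a choice for which all grid pairs satisfy
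\[
\lambda\Big|\sum_ic_iG(\theta_i)-\nu(x|y)\Big|=O\big(1+\lambda\delta^{(d+2)/2}\sqrt{\log\lambda}\big)=O(\Delta_0).
\]

\emph{Choosing the offsets.} Let $F_i(p)=\lambda c_i\int_{-\infty}^p\phi(\theta_i,s)\,ds$, and let the $U_i$ be independent and uniform in $(0,1)$. For each integer $j\ge0$ with $j+U_i\le F_i(\infty)$, put $(\theta_i,p)$ in $\A$, where $p$ is the least solution of $F_i(p)=j+U_i$. This gives $O(\lambda+k)=O(\lambda)$ hyperplanes in the support of $\nu$. Almost surely none contains a grid point.

The $i$th family contributes to $N_\A(x,y)$ the number of points of $\mathbb Z+U_i$ in an interval of length $\lambda c_iG(\theta_i)$. This number has that length as its mean and differs from it by at most $1$. A second application of Hoeffding's inequality gives a choice with total deviation $O(\sqrt{k\log\lambda})=O(\Delta_0)$ for all grid pairs. So (ii) holds on the grid.

\emph{Arbitrary points.} The ball of radius $1/\lambda$ around $x$ lies in a cube of side $3/\lambda$ with vertices on the grid. A member of $\A$ meeting this cube separates two of its vertices. Since $\nu(\cdot|\cdot)$ is $O(1)$-Lipschitz, the grid case of (ii) implies (i). By the same argument, moving $x$ and $y$ to vertices of their cubes changes $N_\A(x,y)$ by $O(\Delta_0)$ and $\lambda\nu(x|y)$ by $O(1)$. This proves (ii).
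\end{proof}

\section{General Position in Hyperbolic Space}\label{sec:gp}

In this section we show how to keep hyperplanes from piling up far from where they were chosen.

A \emph{frame at} $q\in\HH^d$ is a Lorentz orthonormal basis with $e_0=q$. The Euclidean norm in such a frame is $|u|_q=(\ip uu+2\ip uq^2)^{1/2}$. For vectors $u,u'$ and points $x,q,q'$ we have
\[
|\ip u{u'}|\le|u|_q|u'|_q,\qquad
|u|_{q'}\le e^{\dH(q,q')}|u|_q,\qquad
1\le\frac{|x|_q}{\cosh\dH(q,x)}\le\sqrt2 .
\]
Also $\sinh\dH(x,v^\perp)=|\ip xv|$ for a unit normal $v$.

The \emph{foot} $f$ of a hyperplane is its point nearest to $o$, and its \emph{level} is $r=\dH(o,f)$. Let $v$ be its unit normal and $0<\tau\le1/10$. A \emph{$\tau$-perturbation} of the hyperplane is a hyperplane $w^\perp$ with $|w-v|_f\le\tau$. Note that $\ip ww\in[1/2,2]$. By convention, a perturbation keeps the foot and level of the original hyperplane. Every hyperplane is a perturbation of itself.

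\begin{lemma}\label{lem:geo}
Suppose that a perturbation $g=w^\perp$ with foot $f$ and level $r$ meets $B(x,1)$. Then:
\begin{enumerate}
\item[(i)] $f$ is within distance $O(1)$ of $[o,x]$;
\item[(ii)] if $y\in[o,x]$ and $\dH(o,y)\ge r-a$ with $a\ge0$, then $g$ passes within $a+O(1)$ of $y$;
\item[(iii)] $|w|_x=O(1)$ and $|\ip wo|/|o|_x=O(e^{r-\dH(o,x)})$.
\end{enumerate}
\end{lemma}

The short proof is in Appendix~\ref{app:geo}. Part (iii) says that hyperplanes of low level that pass near $x$ have nearly dependent normals. We rule this out through their Gram determinant, which does not depend on $x$.

\begin{lemma}\label{lem:gp}
Let $M\ge1$ and $0<\tau\le1/10$. Suppose that a multiset of hyperplanes has at most $M$ feet in each unit ball. Then there is a number $J$ with $\log(M/\tau)\le J=O(\log(M/\tau))$, and a $\tau$-perturbation of each hyperplane, such that for every $x\in\HH^d$:
\begin{enumerate}
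\item[(i)] at most $d$ perturbed hyperplanes of level at most $\dH(o,x)-J$ meet $B(x,1)$;
\item[(ii)] $O(MJ)$ perturbed hyperplanes meet $B(x,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta=\tau^2/(C_1(MJ)^{2d})$ and $J=C_2\log(M/\tau)$. Here $C_1$ is a large constant and $C_2$ is large in terms of $C_1$. The implicit constants below depend on neither. We choose the perturbed normals $w_1,w_2,\dots$ in order of nondecreasing level. For a set $S$ of indices let $\Gamma(S)=\det(\ip{w_i}{w_j})_{i,j\in S}$, with $\Gamma(\emptyset)=1$. Call $S$ \emph{close} if some unit ball meets all its perturbed hyperplanes. We maintain the invariant
\begin{equation}\label{eq:inv}
|\Gamma(S)|\ge\beta^{|S|}\quad\text{for every close set $S$ with $|S|\le d+1$.}
\end{equation}

First we check that \eqref{eq:inv} implies (i) and (ii) for the hyperplanes chosen so far. Suppose that a set $S$ of $d+1$ hyperplanes violates (i). In a frame at $x$, let $W$ be the square matrix whose rows are their normals. By Lemma~\ref{lem:geo}(iii), $W$ has norm $O(1)$ and maps some Euclidean unit vector to a vector of length $O(e^{-J})$. Hence $|\Gamma(S)|=(\det W)^2=O(e^{-2J})$. For large $C_2$ this is less than $\beta^{d+1}$, a contradiction. By Lemma~\ref{lem:geo}(i), every hyperplane of higher level that meets $B(x,1)$ has its foot within $O(1)$ of the last $J$ units of $[o,x]$. There are $O(MJ)$ such feet, which gives (ii).

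Now consider the next hyperplane, with unit normal $v$ and foot $f$. Suppose that some perturbation of it and an earlier perturbed hyperplane $g$ both meet $B(x,1)$. By Lemma~\ref{lem:geo}(i), $f$ is within $O(1)$ of a point $y\in[o,x]$. The level of $g$ is at most $\dH(o,f)\le\dH(o,y)+O(1)$. So by Lemma~\ref{lem:geo}(ii), $g$ passes within $O(1)$ of $f$. By (ii), only $O(MJ)$ earlier hyperplanes do so. Thus, to maintain \eqref{eq:inv}, we need only consider adding the new index to $O((MJ)^d)$ close sets $S$ with $|S|\le d$.

Fix such a set. Its normals span a nondegenerate subspace, since $\Gamma(S)\ne0$. Let $P$ be the Lorentz orthogonal projection onto the complement of that subspace. Adding a normal $w$ multiplies the Gram determinant by $\ip{Pw}{w}$. Work in a frame at $f$. Since $P$ has trace $d+1-|S|\ge1$, the square of some coordinate of $w$ has a coefficient of absolute value at least $1/(d+1)$ in $\ip{Pw}{w}$. A quadratic polynomial with leading coefficient $a$ has absolute value below $\beta$ on a set of length at most $4\sqrt{\beta/|a|}$.

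Choose $w$ uniformly from the cube of side $\tau/(d+1)$ centered at $v$. Then $|w-v|_f\le\tau$, and $|\ip{Pw}{w}|<\beta$ with probability $O(\sqrt\beta/\tau)$. For large $C_1$, these probabilities sum to less than $1$ over all the sets $S$. So some $w$ preserves \eqref{eq:inv}.
\end{proof}

\section{Rounding a Distance Function to Hyperplanes}\label{sec:round}

In this section we prove Theorem~\ref{thm:round}. Fix a maximal $1$-separated set $Z\subset\HH^d$. Every point is within distance $1$ of $Z$, and every ball of radius $O(1)$ contains $O(1)$ points of $Z$.

For $q\in Z$ with $\dH(o,q)\ge4$, take the hyperplane that crosses $[o,q]$ perpendicularly at distance $3$ from $q$. Apply Lemma~\ref{lem:gp} to these hyperplanes with $M=O(1)$ and $\tau=1/20$, and call the results $g_q$. Each unit ball meets $O(1)$ of them. Moreover, $g_q$ separates $o$ from every point of $B(q,1)$. Indeed, the original hyperplane does so, and its normal satisfies $|\ip yv|>|y|_f/20$ both for $y=o$ and for $y\in B(q,1)$, so the perturbation changes none of these signs.

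We select among the $g_q$ greedily.

\begin{framed}
\noindent\textbf{Input:} A function $D$ and a number $K$ as in Theorem~\ref{thm:round}.
\begin{enumerate}
\item Start with $\A=\emptyset$, and visit the points $q\in Z$ with $\dH(o,q)\ge4$ in order of distance from $o$.
\item At $q$, let $N_q$ be the counting function of the hyperplanes added so far.
\item If $N_q(o,q)<D(o,q)$, add $\lceil3K\rceil$ copies of $g_q$ to $\A$. Otherwise reject $q$.
\end{enumerate}
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $N=N_\A$. Each unit ball meets $O(K)$ members of $\A$. Hence moving an argument of $N$ or of any $N_q$ by $O(1)$ changes its value by $O(K)$. The same holds for $D$, by (a). We first show that $|N(o,x)-D(o,x)|=O(K)$ for every $x$.

\emph{The count is not too large.} If $N(o,x)=0$, use (c). Otherwise let $g_q$ be the last added hyperplane that separates $o$ and $x$. It meets $[o,x]$, so by Lemma~\ref{lem:geo}(i), $q$ is within $O(1)$ of a point $y\in[o,x]$. Every earlier hyperplane has level at most $\dH(o,y)+O(1)$. If it meets $[y,x]$, then it passes within $O(1)$ of $y$, by Lemma~\ref{lem:geo}(ii). Thus $N_q(y,x)=O(K)$, and
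\[
N(o,x)=N_q(o,y)+N_q(y,x)+\lceil3K\rceil\le N_q(o,q)+O(K)\le D(o,q)+O(K).
\]
Finally $D(o,q)\le D(o,y)+O(K)$, and $D(o,y)\le D(o,x)+2K$ by (b) and (c).

\emph{The count is not too small.} Let $n=\lfloor\dH(o,x)/3\rfloor$. For $2\le j\le n$, let $y_j\in[o,x]$ be at distance $3j$ from $o$, and choose $q_j\in Z$ within distance $1$ of $y_j$. The $q_j$ are distinct and are visited in the order of $j$. Each $g_{q_j}$ separates $o$ from $y_j$, and hence from $x$. If no $q_j$ is rejected, then $N(o,x)\ge3K(n-1)$, while $D(o,x)\le3Kn+O(K)$ by (a) and (b). Otherwise let $q_i$ be the last one rejected. Then
\[
N(o,x)\ge N_{q_i}(o,y_i)+3K(n-i)\ge D(o,y_i)+3K(n-i)-O(K)\ge D(o,x)-O(K),
\]
where the last step uses (a).

\emph{Arbitrary pairs.} The function $E=N-D$ satisfies (a) and (b) with constant $O(K)$. Since hyperbolic triangles are thin~\cite{BH}, there are points $p\in[x,y]$, $p_x\in[o,x]$ and $p_y\in[o,y]$ within $O(1)$ of each other. Therefore
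\begin{align*}
E(x,y)&=E(p_x,x)+E(p_y,y)+O(K)\\
&=E(o,x)-E(o,p_x)+E(o,y)-E(o,p_y)+O(K)=O(K).\qedhere
\end{align*}
\end{proof}

\section{Hyperplane Hashing for $\HH^d$}

We first build an arrangement whose error grows slowly, and then remove the growth by rounding.

\begin{lemma}\label{lem:slow}
There is a constant $C_0\ge1$ with the following property. For every $\lambda\ge2$ there is an arrangement $\A$ such that $E=N_\A-\lambda\dH$ satisfies
\[
|E(x,y)-E(x,y')|\le C_0\lambda^\gamma\log^{3/2}\lambda
\]
for all $x,y,y'\in\HH^d$ with $\dH(y,y')\le1$.
\end{lemma}

\begin{proof}
\emph{Splitting the measure.} Place a translate of one smooth radial bump at each $q\in Z$ and divide by the sum. This gives a partition of unity $(\chi_q)_{q\in Z}$ with $\chi_q$ supported in $B(q,2)$ and with uniformly bounded derivatives of each order. Let $\mu_q$ be the measure $\mu$ weighted by the value of $\chi_q$ at the foot. Then $\mu=\sum_q\mu_q$.

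Fix a frame at $q$, and write points as $x=x_0(1,\xi)$. This is the Klein model. All of $\HH^d$ becomes the unit ball $|\xi|<1$, and the hyperplane with normal $v=(\sinh t,\omega\cosh t)$ becomes $\{\omega\cdot\xi=\tanh t\}$. On the support of $\mu_q$ we have $|t|\le2$. With $\bar o=o/|o|_q$, the foot of $v^\perp$ is
\[
\frac{\bar o-\ip{\bar o}{v}v}{\sqrt{\ip{\bar o}{v}^2-\ip{\bar o}{\bar o}}}.
\]
For a hyperplane of level $r$ the denominator equals $\cosh r/|o|_q$, which is at least $e^{-2}/\sqrt2$ on the support. So the density of $\mu_q$ has derivatives of size $O(1)$ up to order $d$, uniformly in $q$.

By a fixed smooth partition of unity in $\pm\omega$, split $\mu_q$ into $d$ parts, with $|\omega_i|\ge1/(2\sqrt d)$ on the $i$th part. After a permutation of coordinates, Lemma~\ref{lem:local} applies to each part with $b=O(1)$. Let $\A_q$ be the union of the $d$ resulting multisets. It has $O(\lambda)$ members, all with feet in $B(q,2)$.

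\emph{Perturbing.} Apply Lemma~\ref{lem:gp} to $\bigcup_q\A_q$ with $M=O(\lambda)$ and $\tau=1/(20\lambda)$, so that $\log\lambda\le J=O(\log\lambda)$. Let $\A'_q$ be the perturbed copy of $\A_q$, and let $\A=\bigcup_q\A'_q$. For a member of $\A_q$, in the frame at $q$,
\[
|\ip xv|\ge x_0\,|\omega\cdot\xi-\tanh t|,\qquad |\ip x{w-v}|\le\sqrt2\,e^2\tau x_0<x_0/\lambda .
\]
So its hash value at $x$ changes only if it passes within Euclidean distance $1/\lambda$ of $\xi$. By both parts of Lemma~\ref{lem:local},
\begin{equation}\label{eq:Eq}
E_q(x,y):=N_{\A'_q}(x,y)-\lambda\mu_q(x|y)=O(\Delta_0)\qquad\text{for all }x,y\in\HH^d .
\end{equation}

\emph{Summing.} By Crofton's formula, $E=\sum_qE_q$. Only hyperplanes separating $y$ and $y'$ contribute to $E_q(x,y)-E_q(x,y')$, and these meet $B(y,1)$. By Lemma~\ref{lem:geo}(i), the difference vanishes unless $q$ is within $O(1)$ of $[o,y]$. There are $O(J)$ such points with $\dH(o,q)>\dH(o,y)-J-2$. By \eqref{eq:Eq}, they contribute $O(J\Delta_0)$ in total.

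All other $q$ involve only hyperplanes of level at most $\dH(o,y)-J$. At most $d$ such members of $\A$ meet $B(y,1)$. To bound the continuous part, use a frame at $y$ and write $o/|o|_y=(a,u)$, where $a\ge1/\sqrt2$. By Lemma~\ref{lem:geo}(iii), a hyperplane of such a level that meets $B(y,1)$ has $|t|\le1$ and $|u\cdot\omega-a\tanh t|=O(e^{-J})$. For each $\omega$, this confines $t$ to an interval of length $O(e^{-J})$. So these $q$ contribute $O(1+\lambda e^{-J})=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\lambda$ is below a constant, apply Theorem~\ref{thm:round} to $D=\lambda\dH$. Otherwise let $K=C_0\lambda^\gamma\log^{3/2}\lambda$. We may assume $K\ge1$ and $\lambda-K\ge2$. Take the arrangement $\A$ and the function $E$ from Lemma~\ref{lem:slow} at density $\lambda-K$, and consider the deficit
\[D=\lambda\dH-N_\A=K\dH-E.\]
It is exactly additive along geodesics and satisfies (a) with constant $2K$. Since $E(x,x)=0$, we have $|E(x,y)|\le K(\dH(x,y)+1)$, so $D\ge-K$. Theorem~\ref{thm:round} gives an arrangement $\mathcal B$ with $|N_{\mathcal B}-D|=O(K)$. The multiset union of $\A$ and $\mathcal B$ has error $O(K)$ at density $\lambda$.
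\end{proof}

\section{Lower Bound}

In this section we prove Theorem~\ref{thm:lb}. Each hyperplane makes the counting function jump, and these jumps can be masked only if many pairs of hyperplanes are close to each other. We show that having so many close pairs also forces a large error.

Let $B_s$ be the Euclidean ball of radius $s$ about $0$. Let $D$ be either the Euclidean metric or the hyperbolic metric of the Klein model, and suppose that
\begin{equation}\label{eq:assume}
|N(x,y)-\lambda D(x,y)|\le\Delta\qquad\text{for all }x,y\in B_{1/2},
\end{equation}
where $N$ is the counting function of an arrangement and $\lambda\ge1$. It suffices to prove $\Delta=\Omega(\lambda^\gamma)$. Indeed, $B_{1/2}$ has hyperbolic radius less than $1$, and the Euclidean statement follows by scaling. Since $N$ takes integer values, $\Delta\ge1/2$.

In both cases $D(x,y)=\int_0^1\|y-x\|_{x+s(y-x)}\,ds$ for a smooth Riemannian norm. Hence on $B_{1/2}$ we have $D(x,y)=\Theta(|x-y|)$, and the derivatives of $D$ of order $j$ are $O_j(|x-y|^{1-j})$. Also, $x\mapsto D(x,x+\eta e_1)$ has bounded derivatives of each order on $B_{0.4}$, uniformly for $0<\eta\le1/100$.

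For a small constant $\kappa\in(0,1)$, to be chosen last, put
\[\delta=(\kappa/\lambda)^{2/(2d+1)}\le1/100,\qquad\eta=\delta^{3/2}.\]
The constants in the next two lemmas do not depend on $\kappa$. For a function $\psi$ on $\R^d$, write $\psi_\delta(x)=\delta^{-d}\psi(x/\delta)$.

Describe a hyperplane $h$ as the zero set of $\ell_h(x)=\omega\cdot x-s$ with $|\omega|=1$, and let $\dist(h,h')=\min_\pm(|\omega\pm\omega'|+|s\pm s'|)$. Let $\A$ consist of the hyperplanes of the arrangement that meet $B_{0.3}$, and put
\[S=\sum_{h,h'\in\A}\big(1+\dist(h,h')/\delta\big)^{-d-1}.\]

\begin{lemma}\label{lem:few}
$S=O(\lambda^2\delta^d+\Delta^2\delta^{-2})$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the $d$th iterated Laplacian of a smooth radial bump supported in $B_1$. It is orthogonal to polynomials of degree less than $2d$. The function $a_h=\varphi_\delta*\sgn\ell_h$ has the form $a(\ell_h/\delta)$, where $a$ is a fixed nonzero smooth odd function supported in $[-1,1]$.

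For almost all $x,y\in B_{1/2}$ we have $2N(x,y)=\sum_h(1-\sgn\ell_h(x)\sgn\ell_h(y))$, summed over the hyperplanes meeting $B_{1/2}$. Convolve with $\varphi_\delta$ in both variables and use \eqref{eq:assume}. For $x,y\in B_{0.4}$ this gives
\[\sum_ha_h(x)a_h(y)=-2\lambda D_\delta(x,y)+O(\Delta),\]
where $D_\delta$ is the convolved metric. We have $D_\delta(x,y)=O(\delta(1+|x-y|/\delta)^{1-2d})$. This is immediate for $|x-y|\le4\delta$, and follows from Taylor's theorem otherwise. Squaring and integrating over $B_{0.4}\times B_{0.4}$ yields
\[\sum_{h,h'}\Big(\int_{B_{0.4}}a_ha_{h'}\Big)^2=O(\lambda^2\delta^{d+2}+\Delta^2).\]

For $h\in\A$, the integrals of $a_h^2$ and $|a_h|$ over $B_{0.4}$ are $\Theta(\delta)$. If $\dist(h,h')\le c\delta$, then $a_{h'}=\pm a_h+O(c)$ there. So for a small constant $c$, each such pair contributes $\Omega(\delta^2)$ to the sum. Hence $\A$ has $O(\lambda^2\delta^d+\Delta^2\delta^{-2})$ such ordered pairs, including the diagonal ones.

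The space of hyperplanes meeting $B_{0.3}$ has dimension $d$. Partition it into cells of diameter at most $c\delta$ so that each ball of radius $2^j\delta$, $j\ge0$, meets $O(2^{jd})$ cells. If cell $i$ contains $n_i$ members of $\A$, then $2n_in_{i'}\le n_i^2+n_{i'}^2$ gives $S=O(\sum_in_i^2)$. The last sum counts only pairs of the kind just bounded.
\end{proof}

\begin{lemma}\label{lem:many}
$\lambda\eta=O(\Delta^2+\eta^2S/\delta)$.
\end{lemma}

\begin{proof}
Fix a smooth radial $\psi$ supported in $B_1$ such that $\psi*P=P$ for all polynomials $P$ of degree at most $2d$. A linear combination of dilates of a bump has this property. Let $T$ be the self-adjoint operator $TF=F-\psi_\delta*F$. If $F$ has bounded derivatives of order $2d+1$, then $TF=O(\delta^{2d+1})=O(\lambda^{-2})$. Fix also a smooth $\zeta\ge0$ that is supported in $B_{0.2}$ and equals $1$ on $B_{0.1}$.

Let $g_h(x)$ indicate that $h$ separates $x$ and $x+\eta e_1$, and let $U=\sum_{h\in\A}g_h$. On $B_{0.25}$ we have $U=\lambda u+V$, where $u(x)=D(x,x+\eta e_1)$ and $|V|\le\Delta$. We estimate $I=\int\zeta\,U\,TU$ in two ways. First,
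\begin{equation}\label{eq:Iup}
I=\lambda\int\zeta\,U\,Tu+\lambda\int V\,T(\zeta u)+\int\zeta\,V\,TV=O(1+\Delta+\Delta^2)=O(\Delta^2).
\end{equation}

Second, $I=\sum_{h,h'\in\A}I(h,h')$ with $I(h,h')=\int\zeta\,g_h\,Tg_{h'}$. Each $g_h$ is the indicator of a slab of width at most $\eta$ bounded by $h$. So $\psi_\delta*g_{h'}=O(\eta/\delta)$, and
\begin{equation}\label{eq:near}
I(h,h')\ge\int\zeta\,g_hg_{h'}-O(\eta^2/\delta).
\end{equation}

We need a better bound when $\alpha=\dist(h,h')\ge8\delta$. We have $Tg_{h'}=k(\ell_{h'})$, where $k$ is supported in $[-2\delta,2\delta]$, has $L^1$ norm $O(\eta)$, and is orthogonal to polynomials of degree at most $2d$. If $I(h,h')\ne0$, then $|\ell_h|$ and $|\ell_{h'}|$ are both at most $2\delta$ at some point of $B_{0.2}$. Choosing signs so that $\omega\cdot\omega'\ge0$, we get $\alpha\le2|\omega-\omega'|+4\delta$. Thus the sine $\sigma$ of the angle between $h$ and $h'$ is $\Omega(\alpha)$.

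Choose a unit vector $z$ with $\omega\cdot z=0$ and $\omega'\cdot z=\sigma$, and integrate first along lines in direction $z$. On such a line $g_h$ is constant, and $Tg_{h'}=k(\sigma t)$, where $t$ is measured from the crossing with $h'$. Subtracting from $\zeta$ its Taylor polynomial of degree $d-1$ at $t=0$ shows that the line integral is $O((\delta/\sigma)^d\eta/\sigma)$. The lines on which $\zeta g_h$ does not vanish identically have $(d-1)$-dimensional measure $O(\eta)$. Hence
\begin{equation}\label{eq:far}
|I(h,h')|=O\big((\eta^2/\delta)(\delta/\alpha)^{d+1}\big).
\end{equation}

Sum \eqref{eq:near} over the pairs with $\alpha<8\delta$, keeping the nonnegative integral only for diagonal pairs. Use \eqref{eq:far} for the other pairs. This gives
\[I\ge\int\zeta\,U-O(\eta^2S/\delta)\ge\Omega(\lambda\eta)-O(\Delta)-O(\eta^2S/\delta).\]
Comparison with \eqref{eq:Iup} proves the lemma.
\end{proof}

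\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We have $\eta^2/\delta=\delta^2$ and $\lambda\delta^{d+1/2}=\kappa$. So Lemmas~\ref{lem:few} and~\ref{lem:many} give a constant $C$, independent of $\kappa$, with
\[\lambda\eta\le C\Delta^2+C\lambda^2\delta^{d+2}=C\Delta^2+C\kappa\,\lambda\eta .\]
Choose $\kappa\le1/(2C)$. Then $\Delta^2=\Omega(\lambda\eta)=\Omega(\lambda^{1-3/(2d+1)})=\Omega(\lambda^{2\gamma})$.
\end{proof}

The two corollaries are derived in Appendix~\ref{app:cor}.

\section{Conclusion}

One arrangement of hyperplanes can measure all distances in $\HH^d$ almost as accurately as the best arrangement for a single unit ball, and the optimal error is $\lambda^{(d-1)/(2d+1)}$ up to a factor $\log^{3/2}\lambda$. We do not know whether any logarithmic factor is necessary. Our results are existence statements in fixed dimension, and we have not studied the dependence on $d$ or the time needed to compute the code of a point. It also remains open whether binary codes that do not come from hyperplanes can achieve a smaller exponent.

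\appendix

\section{Proof of Lemma~\ref{lem:geo}}\label{app:geo}

(i) Use a frame at $f$ whose vector $e_1$ is the unperturbed normal $v$. Then $o=(\cosh r,\pm\sinh r,0,\dots,0)$. A point $z\in g\cap B(x,1)$ satisfies $|z_1|=|\ip z{v-w}|\le\sqrt2\,\tau z_0$, so
\[\cosh\dH(o,z)=z_0\cosh r\mp z_1\sinh r\ge\tfrac12\cosh r\,\cosh\dH(f,z).\]
Hence $\dH(o,f)+\dH(f,x)-\dH(o,x)=O(1)$. By thinness of triangles, the distance from $f$ to $[o,x]$ is at most half this quantity plus $O(1)$~\cite{BH}.

(ii) Let $f'\in[o,x]$ be within $O(1)$ of $f$, so that $\dH(o,f')=r+O(1)$. Since $|\ip fw|\le\tau$, the hyperplane $g$ passes within $O(1)$ of $f'$. It also passes within $1$ of $x$. The distance to a convex set is convex along geodesics, so all of $[f',x]$ is within $O(1)$ of $g$. The point $y$ is within $a+O(1)$ of $[f',x]$.

(iii) We have $\ip ww\le2$ and $|\ip wx|\le\sqrt2\sinh1$, so $|w|_x=O(1)$. Finally, $|\ip wo|\le|w|_f|o|_f=O(e^r)$ and $|o|_x\ge\cosh\dH(o,x)$. \qed

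\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
A ball of sufficiently small constant radius lies in the interior of a simplex of diameter at most $1$, and every hyperplane meeting the ball separates two vertices of the simplex. Covering by such balls gives the following fact. If the error is at most $\lambda$ on the $1$-neighborhood of a ball of radius $O(1)$, then that ball meets $O(\lambda)$ hyperplanes. Note also that $1/(1-\gamma)=(2d+1)/(d+2)<2$.

For the upper bound, apply Theorem~\ref{thm:main} with $\lambda=C\eps^{-1/(1-\gamma)}\log^3(1/\eps)$. For a large constant $C$, the error is at most $\eps\lambda$. Keep the hyperplanes that meet $B(o,R)$. This ball is covered by $O(e^{(d-1)R})$ unit balls, so $O(\lambda e^{(d-1)R})$ hyperplanes remain.

For the lower bound, two points at distance $2\eps$ give $1\le N_\A\le3\eps\lambda$, so $\lambda\ge1$. By Theorem~\ref{thm:lb}, $\eps\lambda=\Omega(\lambda^\gamma)$, that is, $\lambda=\Omega(\eps^{-1/(1-\gamma)})$. It remains to show that $|\A|=\Omega(\lambda e^{(d-1)R})$.

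Fix a large constant $L$. If $R\le L$, it suffices to consider the ends of a diameter. Otherwise take $x$ at distance $R$ from $o$, and $y\in[o,x]$ at distance $L$ from $x$. At least $\lambda(L-1)$ hyperplanes separate $x$ and $y$. By Lemma~\ref{lem:geo}(ii), those of level at most $R-L$ pass within $O(1)$ of $y$. There are $O(\lambda)$ of them, with a constant independent of $L$. So at least $\lambda$ have higher level, and by Lemma~\ref{lem:geo}(i) their feet lie in $B(x,2L)$. We can choose $\Omega(e^{(d-1)R})$ points $x$ for which these balls are disjoint.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
We use the following theorem of Bonk and Schramm~\cite{BS}. Let $X$ be a Gromov hyperbolic geodesic space in which, for some $0<r<r'$, every ball of radius $r'$ can be covered by a bounded number of balls of radius $r$. Then there are $d$, $a>0$ and a map $F:X\to\HH^d$ such that $|\dH(F(x),F(y))-a\,d_X(x,y)|$ is bounded.

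This applies to $G$ with edges of unit length, and we may assume $d\ge2$. Take the arrangement of Theorem~\ref{thm:main} with $\lambda=1/a$, and label a vertex $x$ by the indicator of the finite set of members that separate $F(x)$ from $o$. The Hamming distance between two labels is $N_\A(F(x),F(y))$, which differs from the graph distance by a bounded amount.
\end{proof}

\end{document}
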